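# A direct proof of strong convergence of an iterative algorithm for a finite family of accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of strong convergence for the viscosity forward-backward algorithm of Song and Ceng. The proof works in strictly convex, $q$-uniformly smooth Banach spaces, under their assumptions on the operators, the solution set and the parameters. It applies one Banach limit, built from the step sizes, to the iterates. It needs neither asymptotic regularity nor the Reich-Xu theorem on the implicit path.

One clause of the published theorem is false: for a multivalued accretive operator, the limit need not solve each inclusion of the family. We give a counterexample, prove all the other clauses, and show that the limit solves the averaged inclusion. We also determine exactly when the remaining clause holds for every contraction. It does so for a single inclusion, for single-valued operators, and for subdifferentials in Hilbert spaces.

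**MSC:** 47H06; 47H09; 47J25

**Keywords:** viscosity algorithm; strong convergence; Banach limit; $q$-uniformly smooth Banach space; accretive operator

## 1 Introduction

Many problems in optimization and equilibrium theory take the form of an inclusion $0\in Ax+Mx$, with $A$ single-valued and $M$ multivalued. We write $\mathrm{VI}(E,A,M)$ for its solution set in a Banach space $E$. In 2012, López *et al.* [1] proved convergence theorems for forward-backward splitting with accretive operators. In 2014, Khuangsatung and Kangtunyakarn [2] considered finite families of inclusions in Hilbert spaces.

In the same year, Kangtunyakarn [3] studied, for $q=2$, the problem of finding $(x,y)\in C\times C$ such that

$$\begin{cases}\langle x-(I-\lambda A)(ax+(1-a)y),\,j_q(u-x)\rangle\ge0,&\forall u\in C,\\ \langle y-(I-\mu B)x,\,j_q(u-y)\rangle\ge0,&\forall u\in C.\end{cases}\tag{1.1}$$

Its solutions correspond to the fixed points of

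$$G=Q_C(I-\lambda A)\bigl(aI+(1-a)Q_C(I-\mu B)\bigr).\tag{1.2}$$

In 2015, Song and Ceng [4] combined these problems in the algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}\bigl((I-r_nV)Gx_n+e_n\bigr),\qquad V=\sum_{i=1}^N\lambda_iA_i,\tag{1.3}$$

where $f$ is a contraction and $J_s=(I+sM)^{-1}$. Put

$$F_0=\mathrm{Fix}(G)\cap\bigcap_{i=1}^N\mathrm{VI}(E,A_i,M),\qquad F=\mathrm{Fix}(G)\cap\mathrm{VI}(E,V,M).$$

Their main result [4, Theorem 3.6] is set in uniformly convex, $q$-uniformly smooth spaces. It asserts that $\{x_n\}$ converges strongly, that the limit lies in $F_0$, that it satisfies a variational inequality over $F_0$, and that it yields a solution of (1.1).

**This statement cannot be proved as printed.** Example 5.1 satisfies all its hypotheses, and the limit lies outside $F_0$. We prove the theorem with $F$ in place of $F_0$, under weaker hypotheses (Theorem 3.3). This gives every published assertion other than membership in $F_0$. It gives the entire published theorem when $F=F_0$, and that equality is necessary for the published conclusion to hold for all $f$ (Corollary 3.5).

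The established way to prove such theorems has two stages. First one proves that the implicit path $z_t=tf(z_t)+(1-t)Tz_t$ of a nonexpansive mapping $T$ converges as $t\to0$. This is the theorem of Reich [5], extended to contractions $f$ by Xu [6]. Then one proves an asymptotic regularity property of the iterates and compares them with the path. Song and Ceng proceed in this way. So do Shioji and Takahashi [7] in their extension of Wittmann's theorem [8], and Aoyama and Toyoda [9] in their general theorem on strongly nonexpansive sequences. Kohlenbach and Sipoş [10] describe the history of this reduction.

Our proof has one stage. It minimizes $\varphi(y)=L(\|x_n-y\|^q)$ for a Banach limit $L$ chosen to match the recursion (Lemma 3.1). A single inequality, (3.7), then gives both the convergence and the variational inequality.

Several ingredients are classical. Minimizing an asymptotic distance and using its first-order condition come from proofs of Reich's theorem; see [5], Takahashi and Ueda [11], and Morales's proof as presented in [10]. The nearest-point argument that places a fixed point among the minimizers is also standard. To our recollection, functions like $\varphi$ have been attached to explicit iterates before, for instance by Chidume and coauthors. Shift invariance of the limiting weighted mean is an instance of Lorentz's strong regularity [12]. What we have not found in the literature is the use of this matched Banach limit to dispense with the path and with asymptotic regularity.

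## 2 Preliminaries

Let $E$ be a real Banach space and $1<q\le2$. The space is *strictly convex* if its unit sphere contains no nontrivial segment. It is *$q$-uniformly smooth* if its modulus of smoothness is at most $ct^q$ for some $c>0$.

A $q$-uniformly smooth space is reflexive. For each of its points $x$ there is a unique $j_q(x)\in E^*$ with
$$\langle x,j_q(x)\rangle=\|x\|^q,\qquad\|j_q(x)\|=\|x\|^{q-1},$$
and $j_q$ is odd and continuous.

In a reflexive space, a continuous convex coercive function attains its minimum on every nonempty closed convex set. If the space is also strictly convex, every point has a unique nearest point in such a set. See [13] for these textbook facts.

**Definition 2.1** Let $E$ be $q$-uniformly smooth and $C\subseteq E$.

(1) A mapping $A:C\to E$ is *$\eta$-inverse-strongly accretive*, where $\eta>0$, if $\langle Ax-Ay,j_q(x-y)\rangle\ge\eta\|Ax-Ay\|^q$ for all $x,y\in C$.

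(2) A multivalued operator $M$ is *accretive* if $\langle u-v,j_q(x-y)\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is *$m$-accretive* if, in addition, $I+sM$ is onto for some, equivalently every, $s>0$.

For $m$-accretive $M$, the resolvent $J_s=(I+sM)^{-1}:E\to\mathrm{Dom}(M)$ is single-valued and nonexpansive.

**Definition 2.2** A *Banach limit* is a linear functional $L$ on bounded real sequences such that $L(a_n)\ge\liminf a_n$ and $L(a_{n+1})=L(a_n)$.

The first property implies that $L$ is monotone and extends the ordinary limit. We write $\lim_{\mathcal U}$ for the limit along a free ultrafilter $\mathcal U$ on $\mathbb N$. Every infinite set of indices belongs to some free ultrafilter. Hence a sequence that converges to the same point along all free ultrafilters converges to that point.

**Lemma 2.3** ([14]) *If $E$ is $q$-uniformly smooth, there is $C_q>0$ such that*

$$0\le\|x+y\|^q-\|x\|^q-q\langle y,j_q(x)\rangle\le C_q\|y\|^q,\quad\forall x,y\in E.\tag{2.1}$$

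The left inequality is the subgradient inequality for $\|\cdot\|^q$.

**Lemma 2.4** ([15]) *Let $C$ be a nonempty closed convex subset of a $q$-uniformly smooth space $E$. A retraction $Q_C:E\to C$ is sunny and nonexpansive if and only if*

$$\langle w-Q_Cw,\,j_q(u-Q_Cw)\rangle\le0,\quad\forall w\in E,\ u\in C.\tag{2.2}$$

## 3 Main results

We use the following standing assumptions.

- **(H1)** $E$ is strictly convex and $q$-uniformly smooth. The set $C\subseteq E$ is nonempty, closed and convex, and $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$.
- **(H2)** $M$ is $m$-accretive with $\mathrm{Dom}(M)\subseteq C$. For $1\le i\le N$, the mapping $A_i:C\to E$ is $\eta_i$-inverse-strongly accretive and $\lambda_i>0$, with $\sum_i\lambda_i=1$.
- **(H3)** $A,B:C\to E$ are $\alpha$- and $\beta$-inverse-strongly accretive. The mapping $G$ is given by (1.2), where $a\in[0,1]$, $0<\lambda<(q\alpha/C_q)^{1/(q-1)}$ and $0<\mu<(q\beta/C_q)^{1/(q-1)}$.

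Put $\eta=\min_i\eta_i$, $\rho=(q\eta/C_q)^{1/(q-1)}$ and $T_s=J_s(I-sV)G$.

The proof rests on two lemmas. The first concerns only real sequences.

**Lemma 3.1** *Let $\{\gamma_n\}\subset[0,1]$ satisfy $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$. For every free ultrafilter $\mathcal U$ there is a Banach limit $L$ with the following property. If $\{s_n\}$ and $\{b_n\}$ are bounded, $\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$, and*

$$s_{n+1}\le s_n+\gamma_nb_n+\varepsilon_n\quad\text{for all large }n,\tag{3.1}$$

*then*

$$\lim_{\mathcal U}s_n\le L(s_n+b_n).\tag{3.2}$$

*Proof* For a bounded sequence $\mathbf a=\{a_n\}$, define

$$m_1(\mathbf a)=0,\qquad m_{n+1}(\mathbf a)=(1-\gamma_n)m_n(\mathbf a)+\gamma_na_n,\qquad L(a_n)=\lim_{\mathcal U}m_n(\mathbf a).$$

Since $|m_n(\mathbf a)|\le\sup_k|a_k|$, this defines a linear functional.

If (3.1) holds, then $t_n=s_n-m_n(\mathbf s+\mathbf b)$ satisfies $t_{n+1}\le(1-\gamma_n)t_n+\varepsilon_n$ for large $n$. Hence, for large $k$ and $n>k$,

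$$t_n\le t_k\prod_{i=k}^{n-1}(1-\gamma_i)+\sum_{i\ge k}\varepsilon_i.$$

Letting $n\to\infty$ and then $k\to\infty$ gives $\limsup t_n\le0$, which proves (3.2).

Two special cases of (3.2) show that $L$ is a Banach limit. For $c<\liminf a_n$, take $s_n=c$, $b_n=a_n-c$ and $\varepsilon_n=0$. This gives $c\le L(a_n)$, so $L(a_n)\ge\liminf a_n$. Next take

$$s_n=\gamma_na_n,\qquad b_n=a_{n+1}-a_n,\qquad\varepsilon_n=|\gamma_{n+1}-\gamma_n|\,|a_{n+1}|.$$

As $s_n\to0$, we obtain $L(a_{n+1}-a_n)\ge0$. Replacing $a_n$ by $-a_n$ gives equality. □

**Lemma 3.2** *Assume* (H1)-(H3), *and let $0<s<\rho$.*

(a) *$T_s:C\to C$ is nonexpansive, and $T_tx\to T_sx$ as $t\to s$ for each $x\in C$.*

(b) *If $F\neq\emptyset$, then $\mathrm{Fix}(T_s)=F$, and each $A_i$ is constant on $F$.*

*Proof* (a) By (2.1) and the convexity of $\|\cdot\|^q$,

$$\|(I-sV)x-(I-sV)y\|^q\le\|x-y\|^q-s(q\eta-C_qs^{q-1})\sum_i\lambda_i\|A_ix-A_iy\|^q.\tag{3.3}$$

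Thus $I-sV$ is nonexpansive. The same computation applies to $I-\lambda A$ and $I-\mu B$, so $G$ and $T_s$ are nonexpansive self-mappings of $C$.

With $w=Gx$ and $z=T_sx$, the definition of $J_s$ reads

$$\frac{w-z}{s}-Vw\in Mz.\tag{3.4}$$

Hence $z=J_t\bigl(z+\frac ts(w-z)-tVw\bigr)$. Since $T_tx=J_t(w-tVw)$, we get $\|T_tx-z\|\le|1-t/s|\,\|w-z\|$.

(b) The definitions give $F\subseteq\mathrm{Fix}(T_s)$. Let $z=T_sz$, $w=Gz$ and $p\in F$. Then

$$\|z-p\|\le\|(I-sV)w-(I-sV)p\|\le\|w-p\|\le\|z-p\|.$$

Equality holds throughout, so (3.3) gives $A_iw=A_ip$ for every $i$. In particular $-Vw\in Mp$, and accretivity together with (3.4) gives $\langle w-z,j_q(z-p)\rangle\ge0$. By the left inequality in (2.1),

$$\Bigl\|\frac{w+z}{2}-p\Bigr\|\ge\|z-p\|=\|w-p\|.$$

Strict convexity forces $w=z$. Thus $Gz=z$ and $A_iz=A_ip$, and (3.4) gives $-Vz\in Mz$. □

**Theorem 3.3** *Assume* (H1)-(H3) *and $F\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $\kappa\in[0,1)$. Suppose that $\{e_n\}\subset E$, $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy:*

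(i) $\sum\|e_n\|<\infty$;

(ii) $\alpha_n\to0$, $\sum\alpha_n=\infty$ *and* $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(iii) $r_n\to r\in(0,\rho)$.

*Then, for every $x_1\in C$, the sequence* (1.3) *converges strongly to the unique $x\in F$ satisfying*

$$\langle f(x)-x,\,j_q(p-x)\rangle\le0,\quad\forall p\in F.\tag{3.5}$$

*Moreover, $(x,y)$ solves* (1.1) *for $y=Q_C(I-\mu B)x$.*

*Proof* After discarding finitely many terms, we may assume $r_n<\rho$ for all $n$. Put $\gamma_n=(1-\kappa)\alpha_n$ and $v_n=J_{r_n}((I-r_nV)Gx_n+e_n)$. Then $\|v_n-T_{r_n}x_n\|\le\|e_n\|$.

*Step 1: the basic inequality.* Let $p\in F$. Lemma 3.2 gives $\|v_n-p\|\le\|x_n-p\|+\|e_n\|$, and so

$$\begin{aligned}\|x_{n+1}-p\|&\le(1-\gamma_n)\|x_n-p\|+\alpha_n\|f(p)-p\|+\|e_n\|\\&\le\max\Bigl\{\|x_n-p\|,\frac{\|f(p)-p\|}{1-\kappa}\Bigr\}+\|e_n\|.\end{aligned}$$

By (i), $\{x_n\}$ and $\{v_n\}$ are bounded. Therefore

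$$x_{n+1}-v_n=\alpha_n(f(x_n)-v_n)\to0,\qquad x_{n+1}-T_{r_n}x_n\to0.\tag{3.6}$$

Apply the left inequality in (2.1) at $x_{n+1}-p$, with increment $v_n-x_{n+1}$. For a constant $K$ independent of $n$, it gives

$$\|x_{n+1}-p\|^q\le\|x_n-p\|^q+q\alpha_n\langle f(x_n)-v_n,\,j_q(x_{n+1}-p)\rangle+K\|e_n\|.$$

Fix a free ultrafilter $\mathcal U$ and take $L$ from Lemma 3.1. For $u,v\in C$, define

$$\varphi(u)=L(\|x_n-u\|^q),\qquad h_p(u,v)=\langle f(u)-v,\,j_q(v-p)\rangle.$$

Since $x_{n+1}-v_n\to0$, Lemma 3.1 yields

$$\lim_{\mathcal U}\|x_n-p\|^q\le\varphi(p)+\frac{q}{1-\kappa}\,L\bigl(h_p(x_n,x_{n+1})\bigr),\quad\forall p\in F.\tag{3.7}$$

*Step 2: some $x\in F$ minimizes $\varphi$ over $C$.* The function $\varphi$ is convex, continuous and coercive. Its minimizers therefore form a nonempty closed convex set $D$.

For $u\in C$, (3.6) and Lemma 3.2(a) give $\|x_{n+1}-T_ru\|\le\|x_n-u\|+o(1)$. By shift invariance, $\varphi(T_ru)\le\varphi(u)$, so $T_rD\subseteq D$.

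Choose $p_0\in F$, and let $x$ be the unique point of $D$ nearest to $p_0$. Since $T_rx\in D$ and $\|T_rx-p_0\|\le\|x-p_0\|$, we have $T_rx=x$. Thus $x\in F$ by Lemma 3.2(b).

*Step 3: $x_n\to x$ along $\mathcal U$.* Put $d=f(x)-x$. For $0<t<1$ we have $x+td\in C$, so (2.1) gives

$$0\le\varphi(x+td)-\varphi(x)\le-qt\,L\bigl(\langle d,j_q(x_n-x)\rangle\bigr)+C_qt^q\|d\|^q.$$

Dividing by $t$ and letting $t\to0$, we get $L(\langle d,j_q(x_n-x)\rangle)\le0$.

Write $f(u)-v=(f(u)-f(x))+d-(v-x)$. Young's inequality then gives

$$h_x(u,v)\le\frac\kappa q\|u-x\|^q+\frac{\kappa(q-1)}q\|v-x\|^q+\langle d,j_q(v-x)\rangle-\|v-x\|^q.$$

By shift invariance, $L(h_x(x_n,x_{n+1}))\le-(1-\kappa)\varphi(x)$. Hence (3.7) with $p=x$ implies

$$\lim_{\mathcal U}\|x_n-x\|^q+(q-1)\varphi(x)\le0.$$

Both terms are nonnegative, so $\lim_{\mathcal U}\|x_n-x\|=0$ and $\varphi(x)=0$.

*Step 4: $x$ satisfies* (3.5). Let $p\in F$ and $\varepsilon>0$. The function $h_p$ is continuous at $(x,x)$ and bounded on bounded sets. So there is $K_\varepsilon$ such that, for all $n$,

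$$h_p(x_n,x_{n+1})\le h_p(x,x)+\varepsilon+K_\varepsilon\bigl(\|x_n-x\|^q+\|x_{n+1}-x\|^q\bigr).$$

Since $\varphi(x)=0$, it follows that $L(h_p(x_n,x_{n+1}))\le h_p(x,x)$. The same argument gives $\varphi(p)\le\|x-p\|^q$. The left side of (3.7) equals $\|x-p\|^q$ by Step 3. Therefore $h_p(x,x)\ge0$, which is (3.5).

If $x,x'\in F$ both satisfy (3.5), adding the two inequalities gives

$$\|x-x'\|^q\le\langle f(x)-f(x'),j_q(x-x')\rangle\le\kappa\|x-x'\|^q,$$

so $x=x'$. Thus $x$ does not depend on $\mathcal U$, and $x_n\to x$.

Finally, $y=Q_C(I-\mu B)x$ and $x=Gx=Q_C(I-\lambda A)(ax+(1-a)y)$. By (2.2), these two equations give (1.1). □

**Remark 3.4** Apart from the facts in Section 2, nothing is imported. The following parts of the proof in [4] are no longer needed:

- the implicit path and the Reich-Xu theorem, whose usual proof already contains a minimization like that in Steps 2 and 3;
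- the comparison of the iterates with that path, and the interchange of two limits;
- the proofs that $\|x_{n+1}-x_n\|$ and the fixed point residual tend to zero;
- the uniform convexity estimate for forward-backward mappings from [1];
- the auxiliary error-free sequence.

A proof through [9] would not need $\sum|\alpha_{n+1}-\alpha_n|<\infty$, which we retain from [4]. It would, however, need Reich's theorem, the comparison with the path, a verification of strong nonexpansiveness, a subsequence selection lemma, and a reduction from contractions to constant anchors.

We now recover the published statement as far as it is true. Theorem 3.6 of [4] assumes (H1)-(H3) with $E$ uniformly convex, conditions (i) and (ii), and

$$0<\liminf r_n\le\limsup r_n<\rho,\qquad\sum|r_{n+1}-r_n|<\infty,\qquad F_0\ne\emptyset.$$

(The assumptions on $C$ are implicit there. The symbols "$\neq\emptyset$" are missing in print but appear in its Corollary 3.9.) Uniform convexity implies strict convexity, and these conditions on $r_n$ imply (iii). So the next corollary applies whenever the published hypotheses hold.

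**Corollary 3.5** *Assume the hypotheses of Theorem* 3.3, *with $F_0\ne\emptyset$ in place of $F\neq\emptyset$.*

(a) *We have $F_0\subseteq F$. Hence* (1.3) *converges strongly to a point $x\in F$, the inequality in* (3.5) *holds for all $p\in F_0$, and $(x,Q_C(I-\mu B)x)$ solves* (1.1).

(b) *The limit belongs to $F_0$ for every contraction $f$ if and only if $F=F_0$.*

(c) *We have $F=F_0$ if $N=1$, or if $Mp$ is a singleton for some $p\in F_0$. In particular, this holds if $M$ is single-valued.*

*Proof* (a) Let $p\in F_0$ and $u=J_1(p-Vp)$. Then $p-Vp-u\in Mu$ and $-A_ip\in Mp$, so

$$\langle p-u-Vp+A_ip,\,j_q(u-p)\rangle\ge0.$$

Averaging with the weights $\lambda_i$ gives $-\|u-p\|^q\ge0$. Thus $u=p$ and $p\in F$. Now apply Theorem 3.3.

(b) Sufficiency follows from (a). If $z\in F\setminus F_0$, take $f\equiv z$. Then $z$ satisfies (3.5), so it is the limit.

(c) The case $N=1$ is immediate. If $Mp$ is a singleton, then $A_ip=Vp$ for every $i$. For $z\in F$, Lemma 3.2(b) gives $-A_iz=-Vz\in Mz$, so $z\in F_0$. □

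## 4 Applications

The published conclusion also holds for subdifferentials in Hilbert spaces. This case includes convex minimization and, when $g$ is the indicator function of $C$, families of variational inequalities.

**Theorem 4.1** *Under the hypotheses of Corollary* 3.5, *let $E$ be a Hilbert space and $M=\partial g$, where $g$ is proper, convex and lower semicontinuous. Then $F=F_0$, so the limit of* (1.3) *belongs to $F_0$.*

*Proof* Let $p\in F_0$ and $z\in F$. By Lemma 3.2(b), $A_iz=A_ip$. Put

$$\delta_i=g(z)-g(p)+\langle A_ip,z-p\rangle.$$

From $-A_ip\in\partial g(p)$ we get $\delta_i\ge0$. From $-Vp=-Vz\in\partial g(z)$ we get $\sum_i\lambda_i\delta_i\le0$. So every $\delta_i$ vanishes, and for all $u\in E$,

$$g(u)\ge g(p)-\langle A_ip,u-p\rangle=g(z)-\langle A_iz,u-z\rangle.$$

Thus $-A_iz\in\partial g(z)$ for every $i$. □

For an arbitrary $m$-accretive $M$, one reaches $F_0$ by taking the average after the resolvent step.

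**Theorem 4.2** *Under the hypotheses of Corollary* 3.5, *replace* (1.3) *by*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\sum_{i=1}^N\lambda_iJ_{r_n}\bigl((I-r_nA_i)Gx_n+e_n\bigr).\tag{4.1}$$

*Then all conclusions of Theorem* 3.3 *hold for this sequence, with $F_0$ in place of $F$.*

*Proof* For $0<s<\rho$, put $T_s^i=J_s(I-sA_i)G$ and $S_s=\sum_i\lambda_iT_s^i$. Apply Lemma 3.2 to each $A_i$ separately. It shows that $S_s:C\to C$ is nonexpansive and pointwise continuous in $s$, and that $\bigcap_i\mathrm{Fix}(T_s^i)=F_0$.

Bruck's argument [16] now gives $\mathrm{Fix}(S_s)=F_0$. Indeed, let $z=S_sz$ and $p\in F_0$. The points $T_s^iz$ lie in the closed ball of radius $\|z-p\|$ about $p$, and their average $z$ lies on its sphere. By strict convexity, they all equal $z$.

The sum $v_n$ in (4.1) belongs to $C$ and satisfies $\|v_n-S_{r_n}x_n\|\le\|e_n\|$. The proof of Theorem 3.3 used no other properties of $T_s$ and $v_n$, so it applies with $S_s$ and $F_0$ in place of $T_s$ and $F$. □

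## 5 Numerical example

In the following example the iterates are known exactly, and the limit of (1.3) is not in $F_0$.

**Example 5.1** Let $E=C=\mathbb R^2$ with the Euclidean norm, so that $q=2$ and $C_2=1$. Define

$$R(s,t)=(t,-s),\qquad g(s,t)=|t|,\qquad M=R+\partial g.$$

Take $A=B=0$, $A_1\equiv(0,1)$, $A_2\equiv(0,-1)$ and $\lambda_1=\lambda_2=\frac12$. Let $a=0$, $\lambda=\mu=r_n=1$, $\alpha_n=1/n$ and $e_n=0$. Finally, let $f\equiv(1,0)$ and $x_1=(1,0)$. Then all hypotheses of [4, Theorem 3.6] hold and $F_0=\{(0,0)\}$, but $x_n=(1,0)$ for every $n$.

*Solution:* The operator $M$ is monotone because $R$ is skew. For $w\in\mathbb R^2$, the mapping $u\mapsto(I+\frac12\partial g)^{-1}(w-\frac12Ru)$ is a contraction, and its fixed point satisfies $w\in u+\frac12Mu$. Thus $M$ is $m$-accretive.

Constant mappings are $1$-inverse-strongly accretive, so the parameter conditions hold with $\rho=2$. Also $G=I$ and $V=0$.

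Every element of $M(s,t)$ has first coordinate $t$, and $M(s,0)=\{0\}\times[-s-1,-s+1]$. Consequently,

$$\mathrm{VI}(E,A_1,M)=[0,2]\times\{0\},\qquad\mathrm{VI}(E,A_2,M)=[-2,0]\times\{0\},$$

$$F_0=\{(0,0)\},\qquad F=[-1,1]\times\{0\}.$$

Since $0\in M(1,0)$, we have $J_1(1,0)=(1,0)$. So (1.3) gives $x_n=(1,0)\notin F_0$ for all $n$. □

The example also refutes Lemma 3.1 and Corollary 3.9 of [4]. The error occurs in display (3.6) of that paper, where the set $Mx_2$ is cancelled against itself. Ha *et al.* [17] earlier used a skew bilinear form to refute the analogous identity for convex combinations of equilibrium problems.
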